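# Backbones of Weighted Random Dot Product Graphs: Universality in Dimension Two and Minimax Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted networks are routinely reduced to their backbone, the graph of edges whose weight exceeds a threshold. In the Weighted Random Dot Product Graph (WRDPG) of Marenco et al., every moment of the edge weights is an inner product of $d$-dimensional latent positions, and each moment can be estimated spectrally. We determine how far such guarantees extend from moments to the backbone. We first show that every continuous graphon with values in $(0,1)$ is exactly the backbone of a WRDPG of dimension two with bounded weights. Its latent positions can be kept arbitrarily close, at all orders, to those of a fixed two-block model. This universality fails in dimension one, at threshold zero, and for two thresholds at once. We then consider edge densities bounded by $L$. For $d\ge3$ and $L$ at least a constant multiple of $d$, the minimax mean squared error for the backbone probabilities of an $N$-node graph is of order $\min\{1,d\log L/N\}$. Thus the backbone has statistical dimension $d\log L$, although every moment matrix has rank at most $d$.

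**Keywords:** Weighted graph · Latent position model · Thresholding · Graphon · Minimax lower bound

## 1 Introduction

Many tools of network analysis are designed for binary graphs, whereas measured relations usually have a strength. A common practice is to keep the edges whose weight exceeds a threshold and to study the resulting *backbone*; see [5] for a critical account. It is therefore natural to ask what a model for weighted graphs implies about its backbone.

In the Random Dot Product Graph (RDPG), node $i$ has a latent position $\mathbf x_i\in\mathbb R^d$, and edge $ij$ appears with probability $\mathbf x_i^\top\mathbf x_j$. The probability matrix has rank at most $d$, which is why the adjacency spectral embedding (ASE) recovers the positions [2]. Weighted versions use inner products for the parameters of a chosen weight family [3], or for the mean weight [4]. Gallagher et al. [4] also compare entrywise transformations of the weights by the community separation they produce.

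The WRDPG of Marenco, Bermolen, Fiori, Larroca and Mateos [1] gives each node a sequence of positions and requires
$$\mathbb E[W_{ij}^k]=\mathbf x_i[k]^\top\mathbf x_j[k]\qquad\text{for all }k\ge0 .$$
That paper gives consistency and normality theorems for the ASE of each entrywise power of $\mathbf W$, and it uses the estimated moments to generate similar graphs. To reproduce which edges are present, it also embeds the thresholded matrix $\mathbb 1\{\mathbf W>0\}$ [1, Section 4.3]. For bounded weights the latent sequences determine every edge law. One might therefore hope to strengthen these results so that they cover positive thresholds as well.

Known results on thresholded low-rank matrices support this hope, since they all limit what a small dimension can express. Seshadhri et al. [6] show that truncated dot products need nearly linear dimension to produce many triangles among low-degree nodes. Chanpuriya et al. [7] avoid this obstruction with indefinite factorizations, and represent graphs of maximum degree $\Delta$ in dimension $2\Delta+1$. General graphs, however, need dimension of order $N$, however precise the entries, by the sign-rank bound of Alon, Frankl and Rödl [8].

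Matrices of distributions have also been studied directly, in Wasserstein distance [10] and in maximum mean discrepancy [9]. Wang and Wong [9] obtain the usual low-rank rates, up to logarithms, under a Tucker-rank assumption. That assumption gives all their test functions common row and column spaces. In a WRDPG these spaces may vary with $k$.

### 1.1 Proposed approach and contributions

We show that rank constraints on all moments leave the backbone essentially unconstrained, and we quantify the statistical cost.

1. **Universality.** Every continuous or block graphon with values in $(0,1)$ is exactly the backbone of a two-dimensional WRDPG (Theorem 3.1). In particular, any finite graph can be made the backbone with probability arbitrarily close to one. Backbone probabilities cannot be estimated uniformly, even for $d=2$ (Corollary 3.4).
2. **Sharpness.** Universality fails in dimension one, at threshold zero, for graphons with exact zeros, and for two simultaneous thresholds (Proposition 3.5).
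3. **The minimax rate.** Under a density bound $L$, the optimal mean squared error for the backbone probabilities is of order $\min\{1,d\log L/N\}$ (Theorem 4.1). The lower bound holds even if the latent distribution is known. A spectral estimator attains it.

The constructions work with $\log W_{ij}$, for which products of moments become convolutions. Signed functions of mass zero at very different scales have almost vanishing convolution. A single latent coordinate can therefore be reused at each scale around the threshold, and a density bound $L$ leaves room for about $\log L$ scales. To reach dimension two we also use an odd function whose convolution with itself nearly vanishes.

Several ingredients are classical. The odd function comes from the conjugate Poisson kernel, and Lemma 2.3 is an application of the Blaschke uniqueness theorem [12]. The correction of residuals at ever finer scales resembles the proof of Kolmogorov's superposition theorem [11]. The lower bound follows Assouad's scheme [15], and the upper bound uses the nuclear-norm inequality of Koltchinskii, Lounici and Tsybakov [14].

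Section 2 specifies the model. Section 3 proves universality and its limits, and Section 4 establishes the minimax rate. Two technical propositions are proved in the appendices.

### Notational conventions

Bold letters denote vectors and matrices, and $\mathbf J$ is the all-ones matrix. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The letters $c,C$ denote positive absolute constants whose values may change.

For $f\in L^1(\mathbb R)$, put
$$D_\lambda f(y)=\lambda^{-1}f(y/\lambda),\qquad \sigma(f)=\int\operatorname{sgn}(y)f(y)\,dy,\qquad f[k]=\int e^{ky}f(y)\,dy,$$
the last for compactly supported $f$. Dilation preserves $\sigma$ and $\|\cdot\|_1$, and $D_\lambda(f*g)=D_\lambda f*D_\lambda g$. For $f,g\in L^1$,
$$\Big\|f*D_\lambda g-\Big(\int g\Big)f\Big\|_1\to0\qquad(\lambda\to0).\tag{1}$$
If $f$ is smooth, $\int g=0$, and $g$ is supported in $[-\lambda,\lambda]$, then
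$$\|f*g\|_\infty\le\lambda\|f'\|_\infty\|g\|_1.\tag{2}$$
We set $I=[-\frac14,\frac14]$. We fix two $C^\infty$ probability densities: $\phi$ is even and supported in $[-1,1]$, and $\psi$ is supported in $[\frac1{16},\frac18]$.

We use two standard probabilistic facts. Let $\mathbf E$ be a real symmetric $N\times N$ matrix whose entries on and above the diagonal are independent, centered, bounded by $K$, and of variance at most $V$. By [13, Corollary 3.12 and Remark 3.13],
$$\mathbb P\big(\|\mathbf E\|_2\ge C\sqrt{NV}+t\big)\le Ne^{-t^2/(CK^2)}\qquad(t\ge0).\tag{3}$$
Next, suppose a parameter is equally likely to take two values at distance $2\Delta$, with corresponding data laws $Q_+$ and $Q_-$. Since $(x-\Delta)^2+(x+\Delta)^2\ge2\Delta^2$, every estimator has mean squared error at least
$$\Delta^2\big(1-\mathrm{TV}(Q_+,Q_-)\big).\tag{4}$$

## 2 Backbones in the weighted RDPG model

### 2.1 Model specification

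We consider bounded nonnegative weights, normalized to lie in $[0,2]$. It is convenient to index latent sequences by node types.

**Definition 2.1 (WRDPG [1]).** A *model of dimension $d$* consists of a probability space of types and measurable maps $u\mapsto\mathbf x_u[k]\in\mathbb R^d$, $k\ge0$. For all types $u,v$, equal or not, there must be a probability law $\mu_{uv}$ on $[0,2]$ with
$$\int w^k\,\mu_{uv}(dw)=\mathbf x_u[k]^\top\mathbf x_v[k]\qquad(k\ge0).$$
This law is unique because its support is bounded. A graph is sampled by drawing i.i.d. types $U_1,\dots,U_N$ and then independent weights $W_{ij}=W_{ji}\sim\mu_{U_iU_j}$ for $i<j$. We set $W_{ii}=0$.

**Definition 2.2 (Backbone).** The backbone at threshold $t$ is the graph with edges $\{ij:W_{ij}>t\}$. Its graphon is $p_t(u,v)=\mu_{uv}((t,\infty))$. Unless stated otherwise $t=1$, and $\mathbf P$ is the matrix with entries $P_{ij}=p_1(U_i,U_j)$.

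**Remark 2.1.** Bounded weights satisfy the sub-Weibull Assumption 2 of [1]. We call a model *nondegenerate* if $\mathbb E[\mathbf x_U[k]\mathbf x_U[k]^\top]$ has full rank for every $k\ge1$. This is Assumption 1 of [1], except at $k=0$, where all positions necessarily coincide.

### 2.2 Examples

*Weighted block models.* With $n$ types, the backbone is an $n$-block stochastic block model, so $\mathbf P$ has rank at most $n$.

*Product weights.* If $W_{ij}=\xi_i\xi_j$ with $\xi_i\in[0,\sqrt2]$, then $d=1$ and $x_i[k]=\xi_i^k$. Here $\mathbf P$ can have large rank, but it is highly structured, since the supports of its rows are nested.

*Signed convolution models.* Suppose that $f_u,z_u$ are real, integrable and compactly supported, and that
$$\nu_{uv}=f_u*f_v+z_u*z_v\tag{5}$$
is a probability density on $[-\frac12,\frac12]$ for all $u,v$. Let $\mu_{uv}$ be the law of $e^Y$ with $Y\sim\nu_{uv}$. Its $k$-th moment is $\nu_{uv}[k]=f_u[k]f_v[k]+z_u[k]z_v[k]$. We obtain a two-dimensional model with
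$$\mathbf x_u[k]=(f_u[k],z_u[k])^\top,\qquad p_1(u,v)=\tfrac12\big(1+\sigma(\nu_{uv})\big).$$
The functions $z_u$ may change sign and have large norm. Only the sum (5) must be nonnegative.

### 2.3 Moments of complex order

The following lemma is used to show that our constructions cannot be improved. It is not needed for the constructions themselves.

**Lemma 2.3.** *For types $u_1,\dots,u_n$ in a model of dimension $d$, the matrix*
$$\mathbf M(s)=\Big[\int_{(0,2]}w^s\,\mu_{u_iu_j}(dw)\Big]_{i,j}$$
*has rank at most $d$ whenever $\operatorname{Re}s\ge0$.*

*Proof.* Each minor of order $d+1$ of $2^{-s}\mathbf M(s)$ is bounded and continuous on $\operatorname{Re}s\ge0$, analytic in the interior, and zero at $s=1,2,\dots$. The zeros $s_k$ of a nonzero bounded analytic function in the right half-plane satisfy $\sum_k\operatorname{Re}s_k/(1+|s_k|^2)<\infty$ [12, Chapter II]. This series diverges for $s_k=k$, so the minor vanishes identically. ∎

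## 3 Universality results

### 3.1 Graphons as backbones

A *step function* on $[0,1]^2$ is one that is constant on products of cells of a finite measurable partition of $[0,1]$. For $0<\rho<\frac12$, let $\mathcal G_\rho$ be the set of symmetric functions $[0,1]^2\to[\rho,1-\rho]$ that are uniform limits of step functions. Every continuous or block graphon with values in $(0,1)$ belongs to some $\mathcal G_\rho$. In the next theorem, types are uniform on $[0,1]$.

**Theorem 3.1.** *For each $\rho\in(0,\frac12)$ there is a two-block model with positions $\mathbf x^\circ_u[k]\in\mathbb R^2$ that has the following property. For every $p\in\mathcal G_\rho$ and $\varepsilon\in(0,1)$, there is a nondegenerate model of dimension two, with absolutely continuous edge laws on $[\frac12,2]$, such that*
$$p_1(u,v)=p(u,v)\qquad\text{and}\qquad\|\mathbf x_u[k]-\mathbf x^\circ_u[k]\|_2\le\varepsilon\|\mathbf x^\circ_u[k]\|_2$$
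*for all $u,v\in[0,1]$ and all $k\ge0$.*

Thus all of $\mathcal G_\rho$ occurs in every neighborhood of one two-block model. An error bound for latent positions, such as [1, Theorem 3.1], therefore cannot by itself control the backbone. This remains true at any rate of convergence, and even if the bound holds for all orders simultaneously.

The proof rests on an approximate statement for finitely many types. Given even probability densities $r_i,r_j$ and $a\in[-1,1]$, define the probability density
$$\pi_{ij}^a=\big((1+a\operatorname{sgn})r_i\big)*\big((1+a\operatorname{sgn})r_j\big).$$
This is the law of $SR+S'R'$, where the four variables are independent, $R,R'$ are positive and continuously distributed, and $S,S'$ are signs of mean $a$. The sum has the sign of its larger term, so
$$\sigma(\pi_{ij}^a)=a.\tag{6}$$

**Proposition 3.2.** *For each $n\ge1$ and $\eta>0$, there are even probability densities $r_1,\dots,r_n$ with the following property. For every symmetric $(a_{ij})\in[-1,1]^{n\times n}$, there are even probability densities $f_i\in C_c^\infty$ and functions $z_i\in C_c^\infty$ of integral zero such that, for all $i,j$,*
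$$f_i*f_j+z_i*z_j\ge0,\qquad\big\|f_i*f_j+z_i*z_j-\pi_{ij}^{a_{ij}}\big\|_1\le\eta .$$

The proposition is proved in Appendix A. We apply it repeatedly, each time correcting the remaining error at a finer scale within the same two coordinates.

**Proof of Theorem 3.1.** Put $a=2p-1$. Choose positive numbers $c_0,c_1,\dots$, depending only on $\rho$, with sum one and $c_1^2\ge1-2\rho$.

*The initial level.* Let $f_u^0=f^0$ be smooth and even, positive on the interior of $I$, zero elsewhere, and of integral $c_0$. Let $z_u^0=\alpha\psi'$ for $u\le\frac12$ and $z_u^0=-\alpha\psi'$ for $u>\frac12$.

The function $\psi'*\psi'$ has integral zero and is supported in $[\frac18,\frac14]$. Hence we can fix $\alpha,b>0$ such that $\nu^0_{uv}=f^0*f^0+z_u^0*z_v^0$ satisfies $\nu_{uv}^0\ge b\mathbb 1_I$ and $\sigma(\nu^0_{uv})=0$. Integration by parts gives
$$|z_u^0[k]|=\alpha k\,\psi[k]\ge\alpha ke^{k/16}.\tag{7}$$
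Define $\mathbf x_u^\circ[k]=(f^0[k]+1-c_0,\ z_u^0[k])^\top$. These are the positions of a two-block model, obtained from (5) after adding an atom of mass $1-c_0$ at the origin to $f^0$.

*The induction.* For $n\ge1$ we construct smooth functions $f_u^n,z_u^n$ supported in $[-\frac1{16},\frac1{16}]$. They depend on $u$ only through a finite measurable partition. Each $f_u^n$ is even and nonnegative with integral $c_n$, and each $z_u^n$ has integral zero. Writing
$$F_u^n=\sum_{m=0}^nf_u^m,\qquad Z_u^n=\sum_{m=0}^nz_u^m,\qquad\nu_{uv}^n=F_u^n*F_v^n+Z_u^n*Z_v^n,$$
we require, for all $u,v$ and $k\ge0$:

- (a) $\nu_{uv}^n\ge2^{-n}b\,\mathbb 1_I$;
- (b) $|a(u,v)-\sigma(\nu_{uv}^n)|\le c_{n+1}^2$;
- (c) $\|\nu_{uv}^n-\nu_{uv}^{n-1}\|_1\le2c_n+2^{-n}b$;
- (d) $|f_u^n[k]-c_n|+|z_u^n[k]|\le\varepsilon2^{-n}|z_u^0[k]|$.

Conditions (a) and (b) hold at level zero. Suppose they hold at level $n-1$. The residual $(a(u,v)-\sigma(\nu^{n-1}_{uv}))/c_n^2$ is symmetric, takes values in $[-1,1]$, and is a uniform limit of step functions. Approximate it uniformly within $\eta=c_{n+1}^2/(4c_n^2)$ by a symmetric step function with values $a_{ij}\in[-1,1]$.

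Apply Proposition 3.2 to these values, with the same $\eta$. For $u$ in cell $i$, set
$$f_u^n=c_nD_\lambda f_i,\qquad z_u^n=c_nD_\lambda z_i,$$
where $\lambda$ is small enough to meet the support requirement. Then $\nu_{uv}^n-\nu_{uv}^{n-1}=T_1+T_2+T_3$, where
$$\begin{aligned}
T_1&=f_u^n*f_v^n+z_u^n*z_v^n,\\
T_2&=f_u^n*F_v^{n-1}+F_u^{n-1}*f_v^n,\\
T_3&=z_u^n*Z_v^{n-1}+Z_u^{n-1}*z_v^n .
\end{aligned}$$
Both $T_1$ and $T_2$ are nonnegative, and their total mass is at most $2c_n$. The function $T_2$ is even, so $\sigma(T_2)=0$. By (6), $\sigma(T_1)$ is within $2\eta c_n^2=c_{n+1}^2/2$ of $a(u,v)-\sigma(\nu_{uv}^{n-1})$.

The term $T_3$ is supported in $I$, and (2) gives $\|T_3\|_\infty=O(\lambda)$. This bound is uniform in $u,v$, since only finitely many functions occur. Take $\lambda$ so small that $\|T_3\|_\infty\le\min\{2^{-n}b,c_{n+1}^2\}$. As $I$ has length $\frac12$, conditions (a)–(c) follow.

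For (d), note that $|e^{ky}-1|\le k|y|e^{k/16}$ on the supports. The left side of (d) is therefore at most
$$ke^{k/16}\int|y|\big(f_u^n(y)+|z_u^n(y)|\big)\,dy .$$
The integral is $O(\lambda)$ and does not depend on $k$. By (7), condition (d) holds after decreasing $\lambda$ once more.

*The limit.* By (a) and (c), $\nu^n_{uv}$ converges in $L^1[-\frac12,\frac12]$ to a nonnegative function $\nu_{uv}$, whose mass is $(\sum_nc_n)^2=1$. By (b), $\sigma(\nu_{uv})=a(u,v)$. By (d), the series
$$\mathbf x_u[k]=\sum_{n\ge0}\big(f_u^n[k],\,z_u^n[k]\big)^\top$$
converges, and $\|\mathbf x_u[k]-\mathbf x_u^\circ[k]\|_2\le\varepsilon|z_u^0[k]|\le\varepsilon\|\mathbf x_u^\circ[k]\|_2$. Passing to the limit in $\nu_{uv}^n[k]$ gives $\nu_{uv}[k]=\mathbf x_u[k]^\top\mathbf x_v[k]$. So the laws of $e^Y$, $Y\sim\nu_{uv}$, form a model with $p_1=p$.

Finally, let $k\ge1$. The first coordinate of $\mathbf x_u[k]$ is positive. The second has the sign of $z_u^0[k]$, which differs on the two halves of $[0,1]$. Hence the model is nondegenerate. ∎

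**Corollary 3.3.** *For every graph $G$ on $N$ vertices and every $\varepsilon\in(0,1)$, there are $N$ latent sequences in a two-dimensional model whose backbone equals $G$ with probability at least $1-\varepsilon$.*

*Proof.* We may assume $N\ge2$. Put $\rho=\varepsilon/N^2$, and apply Theorem 3.1 to the $N$-block graphon equal to $1-\rho$ on the edges of $G$ and $\rho$ elsewhere. Choose one type in each block and use a union bound. ∎

By contrast, thresholding a single deterministic matrix of inner products requires dimension of order $N$ for most graphs [8].

For an estimator $\hat{\mathbf P}$ computed from the full weighted graph, define the loss
$$\operatorname{Loss}(\hat{\mathbf P})=\frac1{N(N-1)}\sum_{i\ne j}(\hat P_{ij}-P_{ij})^2 .$$

**Corollary 3.4.** *For every $N\ge2$ and every estimator, the supremum of $\mathbb E\operatorname{Loss}(\hat{\mathbf P})$ over two-dimensional models with smooth edge densities is at least $1/64$.*

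*Proof.* We may assume $\hat P_{ij}\in[0,1]$. Take $n$ equally likely types, and draw $a_{ij}=a_{ji}=\pm\frac12$ independently and uniformly. Apply Proposition 3.2 to each of the finitely many sign patterns. One common dilation turns all the resulting families into models of the form (5).

Now replace the log-weight densities by the correspondingly dilated $\pi_{ij}^{a_{ij}}$, extending the estimator arbitrarily to weights above $2$. This changes the data law by at most $N^2\eta$ in total variation, and each target by at most $\eta$.

With probability at least $1-N^2/n$, all nodes have distinct types. In the modified experiment each edge then has its own independent sign, which affects no other edge and makes $P_{ij}$ equal to $\frac14$ or $\frac34$. Both $\pi_{ij}^{1/2}$ and $\pi_{ij}^{-1/2}$ dominate $\frac14r_i*r_j$, so their total variation distance is at most $\frac34$. By (4), the error for each edge is at least $\frac1{16}\cdot\frac14$. Let $n\to\infty$ and $\eta\to0$. ∎

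### 3.2 Limits of universality

**Proposition 3.5.** *The following statements hold for models of dimension $d$.*

1. *If $d=1$ and $p_1(u,u),p_1(v,v)\ge\frac34$, then $p_1(u,v)>\frac14$.*
2. *At threshold zero, every matrix $[p_0(u_i,u_j)]$ has rank at most $d$.*
3. *There are no $d+1$ types with $p_1(u_i,u_i)>0$ for all $i$ and $p_1(u_i,u_j)=0$ for all $i\ne j$.*
4. *For each $n$ there is a symmetric array $\Lambda\in\{1,2,3\}^{n\times n}$ such that, for every model, all types $u_1,\dots,u_n$ and all $0<t_1<t_2$,*
$$\frac1{n^2}\sum_{i,j}\mu_{u_iu_j}(A_{\Lambda_{ij}})\le\frac23+C\sqrt{\frac dn},$$
*where $A_1=[0,t_1]$, $A_2=(t_1,t_2]$ and $A_3=(t_2,\infty)$.*

Part 2 shows that the thresholded matrix embedded in [1, Section 4.3] does have a low-rank signal when weights are bounded. Theorem 3.1, after rescaling, shows that no positive threshold has this property. Part 4 says that a fixed dimension cannot sort the edges arbitrarily into weak, medium and strong, although it can sort them arbitrarily into weak and strong.

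*Proof.* (1) The product of independent draws from $\mu_{uu}$ and $\mu_{vv}$ has moments $x_u[k]^2x_v[k]^2$. So does the product of two independent draws from $\mu_{uv}$. The two products therefore have the same law. The first exceeds $1$ with probability at least $9/16$. If $p_1(u,v)\le\frac14$, the second is at most $1$ with probability at least $9/16$, a contradiction.

(2) This is Lemma 2.3 at $s=0$.

(3) The diagonal entries of $\mathbf M(k)$ would tend to infinity with $k$, while the other entries would stay in $[0,1]$. For large $k$ its rank would be $d+1$.

(4) Let $\mathbf G_r$ be the indicator matrix of label $r$. Applying (3) to uniformly random labels shows that some $\Lambda$ has $\|\mathbf G_r-\mathbf J/3\|_2\le C\sqrt n$ for $r=1,2,3$. Define
$$T_r(w)=\Big(1-\frac{|\log(w/t_r)|}{\log(t_2/t_1)}\Big)_+,\qquad T_r(0)=0\qquad(r=1,2).$$
Put $h_1=1-T_2$, $h_2=T_1+T_2$ and $h_3=1-T_1$. Then $h_r\ge\mathbb 1_{A_r}$ and $h_1+h_2+h_3=2$.

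The tent function is a characteristic function. Hence $[\int T_r\,d\mu_{u_iu_j}]$ is an average over $\tau\in\mathbb R$ of the matrices $t_r^{-\mathrm i\tau}\mathbf M(\mathrm i\tau)$. Each of these has nuclear norm at most $\sqrt d\,n$, by Lemma 2.3. Thus $\mathbf H_r=[\int h_r\,d\mu_{u_iu_j}]$ satisfies $\|\mathbf H_r\|_*\le2\sqrt d\,n$, and
$$\sum_{i,j}\mu_{u_iu_j}(A_{\Lambda_{ij}})\le\sum_r\langle\mathbf G_r,\mathbf H_r\rangle=\tfrac23n^2+\sum_r\langle\mathbf G_r-\mathbf J/3,\mathbf H_r\rangle\le\tfrac23n^2+C\sqrt d\,n^{3/2}.\qquad∎$$

## 4 Minimax estimation of the backbone

The models of Section 3 place mass at many scales near the threshold. We now determine the statistical cost of these scales. Let $\mathcal F(d,L)$ consist of the models of dimension at most $d$ whose edge laws have density at most $L$ on $(0,2]$. An atom at zero is allowed, as in the mixed distributions of [1].

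**Theorem 4.1.** *There are absolute constants $c,C,C_0>0$ such that, for all $N\ge2$, $d\ge3$ and $L\ge C_0d$,*
$$c\min\Big\{1,\frac{d\log L}N\Big\}\le\inf_{\hat{\mathbf P}}\ \sup_{\mathcal F(d,L)}\mathbb E\operatorname{Loss}(\hat{\mathbf P})\le C\min\Big\{1,\frac{d\log L}N\Big\}.$$
*The lower bound holds for a single nondegenerate model, depending on $(N,d,L)$, which may be revealed to the estimator. The upper bound holds for all $d\ge1$ and $L\ge2$.*

In this range, uniform consistency is possible exactly when $d\log L=o(N)$. For comparison, by (3), rank-$d$ truncation estimates any fixed moment matrix with mean squared error $O(d/N)$, whatever the value of $L$.

### 4.1 Lower bound

We use two kinds of nodes. A *carrier* stores about $d\log L$ independent signs. A *probe* selects one of these signs, and has little sensitivity to the others.

**Proof of the lower bound.** *Construction.* Put
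$$q=\lfloor(d-1)/2\rfloor,\qquad B=\lfloor\tfrac14\log_2L\rfloor,\qquad m=qB,\qquad\delta=c_*\min\{1,\sqrt{m/N}\},$$
and $\lambda_\ell=2^{\ell-1}C_1/L$ for $1\le\ell\le B$. The absolute constants $C_1$ and $c_*$ are chosen below. For $C_0$ large enough, we have $\lambda_B\le L^{-1/2}\le\frac1{16}$ and $cd\log L\le m\le L^2$.

With probability $\frac12$, a type is a uniformly chosen probe $(\ell,a)\in\{1,\dots,B\}\times\{1,\dots,q\}$. Otherwise it is a uniformly chosen carrier $\omega\in\{\pm1\}^{B\times q}$. Define
$$\gamma_\ell=D_{\lambda_\ell}(\phi'),\qquad\chi_\ell=D_{\lambda_\ell}(\phi''),\qquad\xi_{\omega a}=\sum_{r=1}^B\omega_{ra}\chi_r,\qquad K_\ell(y)=\frac{\lambda_\ell}{(\lambda_\ell+|y|)^2}.$$
Assign to each type the probability density
$$f_{(\ell,a)}=\mathbb 1_I+\frac{K_\ell\mathbb 1_I}{2\int_IK_\ell},\qquad f_\omega=\mathbb 1_I+\tfrac12D_{\lambda_1}\phi .$$
The log-weight density is $\nu_{uv}=f_u*f_v+\delta e_{uv}$, where $e_{uv}=e_{vu}$ is given by
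$$e_{uv}=\begin{cases}
\gamma_\ell*\xi_{\omega a}&u=(\ell,a),\ v=\omega,\\
\mathbb 1\{a=a'\}\,\psi*\gamma_\ell*\gamma_{\ell'}&u=(\ell,a),\ v=(\ell',a'),\\
\psi*\sum_{a=1}^q\xi_{\omega a}*\xi_{\omega'a}&u=\omega,\ v=\omega'.
\end{cases}$$
Each $\nu_{uv}$ has integral one and is supported in $[-\frac12,\frac12]$.

*Positivity and the density bound.* On $I$ we have $f_u*f_v\ge\mathbb 1_I*\mathbb 1_I\ge\frac14$. Also $1\le\int_IK_\ell\le2$, and $K_\ell(y-t)\ge K_\ell(y)/4$ for $|t|\le\lambda_1$. Therefore
$$f_{(\ell,a)}*f_\omega\ge K_\ell/32\quad\text{on }[-\tfrac18,\tfrac18].\tag{8}$$
Let $\lambda_-$ and $\lambda_+$ be the smaller and the larger of $\lambda_\ell,\lambda_r$. By (2),
$$|\gamma_\ell*\chi_r|(y)\le C\lambda_-\lambda_+^{-2}\,\mathbb 1\{|y|\le2\lambda_+\}.$$
Integrating this bound, and separately summing the geometric series over $r\le\ell$ and $r>\ell$, gives
$$\|\gamma_\ell*\chi_r\|_1\le C2^{-|\ell-r|},\qquad\sum_r|\gamma_\ell*\chi_r|\le CK_\ell\,\mathbb 1_{[-1/8,1/8]}.\tag{9}$$
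Two applications of (2) give
$$|\psi*\gamma_\ell*\gamma_r|+|\psi*\chi_\ell*\chi_r|\le C\lambda_\ell\lambda_r\mathbb 1_I.\tag{10}$$
Since $q(\sum_r\lambda_r)^2\le4q/L\le4$, these estimates show that $|e_{uv}|\le Cf_u*f_v$ in all three cases. For small $c_*$, therefore,
$$\tfrac12f_u*f_v\le\nu_{uv}\le\tfrac32f_u*f_v.\tag{11}$$
Moreover $\|f_u\|_\infty\le C/\lambda_1$. So $e^Y$, $Y\sim\nu_{uv}$, has density at most $C_1/\lambda_1=L$, for a constant $C_1$ depending only on $\phi$.

*Latent positions.* For $1\le a\le q$, define vectors in $\mathbb R^2$ by
$$\mathbf y_{(\ell,a'),a}[k]=(\mathbb 1\{a=a'\}\gamma_\ell[k],\,0)^\top,\qquad\mathbf y_{\omega,a}[k]=(0,\,\xi_{\omega a}[k])^\top .$$
Then
$$\nu_{uv}[k]=f_u[k]f_v[k]+\delta\sum_{a=1}^q\mathbf y_{u,a}[k]^\top\begin{pmatrix}\psi[k]&1\\1&\psi[k]\end{pmatrix}\mathbf y_{v,a}[k].$$
Because $\psi$ is supported on the positive axis, $\psi[k]\ge1$, with strict inequality for $k\ge1$. The $2\times2$ matrix is thus positive semidefinite. Taking its square root gives positions in dimension $2q+1\le d$, so the model lies in $\mathcal F(d,L)$.

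For $k\ge1$, the numbers $\gamma_\ell[k]$ and $\chi_\ell[k]$ are nonzero, by integration by parts. The vectors $(f_u[k],\mathbf y_{u,1}[k],\dots,\mathbf y_{u,q}[k])$ then span $\mathbb R^{2q+1}$. Indeed, averaging the carriers $\pm\omega$ gives the first coordinate direction, flipping one sign gives each carrier direction, and the probes give the rest. Hence the model is nondegenerate.

*Reduction to one sign.* Fix $i\ne j$. With probability $\frac14$, node $i$ is a probe $(\ell,a)$ and node $j$ is a carrier $\omega$. On this event, reveal all types to the estimator, except for the single sign $\omega_{\ell a}$ of node $j$. This sign is conditionally uniform. Its two values give values of $P_{ij}$ at distance $2\Delta$, where
$$\Delta=\delta\int_0^\infty\gamma_\ell*\chi_\ell=\delta\int_0^\infty(\phi*\phi)'''=\delta\int(\phi')^2=c\delta .$$
The sign affects only the edges $hj$ incident to $j$. Let $\nu^\pm$ be the two log-weight densities of such an edge. Their Kullback–Leibler divergence is at most $\int(\nu^+-\nu^-)^2/\nu^-$. There are three cases.

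- If $h$ is a probe $(r,a')$ with $a'\ne a$, the divergence is zero.
- If $h$ is a probe $(r,a)$, then $\nu^+-\nu^-=2\delta\gamma_r*\chi_\ell$. By (8), (9) and (11), its modulus is at most $C\delta\nu^-$. By (9), the divergence is at most $C\delta^22^{-|r-\ell|}$.
- If $h$ is a carrier, (10) gives $|\nu^+-\nu^-|\le C\delta L^{-1}\mathbb 1_I$. Since $\nu^-\ge\frac18$ on $I$, the divergence is at most $C\delta^2L^{-2}$.

Each node $h\notin\{i,j\}$ is a given probe with probability $1/(2m)$. Averaged over the revealed information, the divergence between the two laws of $\mathbf W$ is therefore at most
$$C\delta^2\Big(1+\frac Nm+\frac N{L^2}\Big)\le3Cc_*^2\le\frac12$$
for small $c_*$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $\frac12$. Now (4) gives
$$\mathbb E(\hat P_{ij}-P_{ij})^2\ge\Delta^2/8\ge c\min\{1,d\log L/N\}.$$
Averaging over $i\ne j$ completes the proof. ∎

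### 4.2 Upper bound

We approximate the threshold indicator by ramps, and write each ramp as a superposition of complex powers. Truncating each power of $\mathbf W$ to rank $d$ gives a pilot estimate. The triangle inequality would charge this pilot a factor $\log^2L$. We remove one logarithm by combining the pilot, which is accurate in nuclear norm, with the raw data, which are accurate in spectral norm. Appendix B proves the resulting statement.

**Proposition 4.2.** *Fix the types of the $N$ nodes in a model of dimension at most $d$. Let $h:[0,2]\to[0,1]$ satisfy $h(0)=0$ and $h(w)=\int_{\mathbb R}g(\tau)w^{1+\mathrm i\tau}\,d\tau$ for $w>0$, with $g\in L^1$. Suppose that $\int h^2\,d\mu_{uv}\le V$ for all $u,v$, where $V\ge N^{-1/2}$. Put $\mathbf H=[\int h\,d\mu_{U_iU_j}]$. There are an estimator $\hat{\mathbf H}$, using only $\mathbf W,d,g,V$, and an event $\Omega$ of probability at least $1-N^{-2}$ such that*
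$$\mathbb E\big[\|\hat{\mathbf H}-\mathbf H\|_F^2\,\mathbb 1_\Omega\big]\le CdN\sqrt V\,\|g\|_1 .$$

**Proof of the upper bound.** We condition on the types. For $0<t\le\frac12$, let $h_t(w)=\min\{1,(\log w)_+/t\}$. Fourier inversion of $y_+e^{-y}$ gives $y_+=(2\pi)^{-1}\int e^{sy}s^{-2}\,d\tau$, where $s=1+\mathrm i\tau$. Hence $h_t$ has the required representation, with
$$g_t(\tau)=\frac{1-e^{-st}}{2\pi ts^2},\qquad g_t(\tau)-g_{2t}(\tau)=\frac{(1-e^{-st})^2}{4\pi ts^2}.$$
Since $|1-e^{-st}|\le\min\{2,|s|t\}$,
$$\|g_t\|_1\le C\log(1/t),\qquad\|g_t-g_{2t}\|_1\le C.\tag{12}$$

Set $t_j=2^{-j}/L$ and $J=\lceil\frac12\log_2N\rceil$, and decompose
$$h_{t_J}=h_{t_0}+\sum_{j=1}^J(h_{t_j}-h_{2t_j}).$$
For $j\ge1$, the $j$-th summand takes values in $[0,1]$ and vanishes outside $(1,e^{2t_j})$. This interval has probability at most $4Lt_j$. Thus Proposition 4.2 applies to each of the $J+1$ summands with $V_j=4\cdot2^{-j}\ge N^{-1/2}$.

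Let $\hat{\mathbf P}$ be the sum of the resulting estimators, clipped entrywise to $[0,1]$. Let $\Omega$ be the intersection of their events. Replacing the indicator of $(1,2]$ by $h_{t_J}$ changes each entry of $\mathbf P$ by at most $2Lt_J\le2N^{-1/2}$. By (12) and Minkowski's inequality,
$$\big(\mathbb E[\|\hat{\mathbf P}-\mathbf P\|_F^2\mathbb 1_\Omega]\big)^{1/2}\le C\sqrt{dN\log L}+C\sqrt{dN}\sum_{j\ge1}2^{-j/4}+2\sqrt N\le C\sqrt{dN\log L}.$$
The loss is always at most one, and $\mathbb P(\Omega^c)\le(J+1)N^{-2}\le C/N$. The bound follows. ∎

**Remark 4.1 (Large densities are necessary for universality).** Suppose a model in $\mathcal F(d,L)$, $L\ge2$, has types with $\mathbf P=\mathbf J/2+\mathbf A/4$, where $\mathbf A$ is a symmetric Hadamard matrix of order $N$. Let $\mathbf H$ be the matrix associated with $h_{1/(20L)}$. It is entrywise within $1/10$ of $\mathbf P$. Lemma 2.3 and (12) give $\|\mathbf H\|_*\le C\sqrt d\,N\log L$. Since $\|\mathbf A\|_2=\sqrt N$,
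$$0.15N^2\le\langle\mathbf A,\mathbf H-\mathbf J/2\rangle\le C\sqrt d\,N^{3/2}\log L .$$
Thus $\log L\ge c\sqrt{N/d}$. Any construction realizing all block graphons must therefore use highly concentrated weights.

## 5 Conclusions

Low rank of every moment matrix does not make the backbone of a WRDPG simple. Two dimensions produce every continuous or block graphon with values in $(0,1)$, and arbitrarily small relative changes in the latent positions can turn one such graphon into another. Guarantees for moment embeddings therefore do not extend to strong ties without a further assumption. Under a density bound $L$, estimation is possible, and the optimal price is a factor $\log L$ in mean squared error.

Some cases remain open. We have not determined the sharp dependence on $L$ when $d\le2$ or $L<C_0d$. We also do not know whether backbone probabilities can be estimated uniformly in dimension one without a density bound. The examples and lower bounds apply to any larger model class, but our upper bounds assume bounded nonnegative weights.

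## Appendix A. Proof of Proposition 3.2

**Lemma A.1.** *For every $\kappa>0$ there is an odd $\gamma\in L^1$, nonnegative on $(0,\infty)$, with $\|\gamma\|_1=1$ and $\|\gamma*\gamma\|_1\le\kappa^4$.*

*Proof.* For $R>1$, consider the differences of Poisson kernels and of conjugate Poisson kernels,
$$\mathsf P(y)=\frac1\pi\Big(\frac1{y^2+1}-\frac R{y^2+R^2}\Big),\qquad\mathsf Q(y)=\frac1\pi\Big(\frac y{y^2+1}-\frac y{y^2+R^2}\Big).$$
Their Fourier transforms are $e^{-|\tau|}-e^{-R|\tau|}$ and $-\mathrm i\operatorname{sgn}(\tau)(e^{-|\tau|}-e^{-R|\tau|})$. Hence $\mathsf Q*\mathsf Q=-\mathsf P*\mathsf P$, which has $L^1$ norm at most $4$.

The function $\mathsf Q$ is odd and positive on $(0,\infty)$, and direct integration gives $\|\mathsf Q\|_1=\frac2\pi\log R$. So $\gamma=\mathsf Q/\|\mathsf Q\|_1$ satisfies $\|\gamma*\gamma\|_1\le\pi^2/\log^2R$. Take $R$ large. ∎

**Proof of Proposition 3.2.** We may assume $\eta\le1$. Put $\zeta=\eta/10$.

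*Approximate factorization.* Choose $\kappa\in(0,1)$ with $(4n^2+2)\kappa^2<\zeta^2/n^2$. Take $\gamma$ from Lemma A.1 and let $r=|\gamma|$. For $0<\lambda<1$, define
$$r_i=D_{\lambda^{2i}}r,\qquad\gamma_i=D_{\lambda^{2i}}\gamma,\qquad\chi_i=D_{\lambda^{2i+1}}r-D_{\lambda^{2i-1}}r .$$
Below, $o(1)$ refers to the $L^1$ norm as $\lambda\to0$.

By (1) and dilation invariance, $\gamma_i*D_{\lambda^l}r$ equals $\gamma_i+o(1)$ if $l>2i$. It is $o(1)$ if $l<2i$, because $\int\gamma=0$. For the same reason, $\gamma_i*\gamma_j=o(1)$ when $i\ne j$. Consequently, for all $i,j,m$,
$$\gamma_i*\chi_m=\mathbb 1\{i=m\}\gamma_i+o(1),\qquad\|\gamma_i*\gamma_j\|_1\le\kappa^4+o(1).\tag{13}$$
Set
$$z_i=\kappa^{-1}\gamma_i+\kappa\,r_i*\sum_{m=1}^na_{im}\chi_m ,$$
which has integral zero. Expand $z_i*z_j$ and use (13).

- The product of the two first terms has norm at most $\kappa^2+o(1)$.
- The product of the two second terms has norm at most $4n^2\kappa^2$, since $\|\chi_m\|_1\le2$.
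- The cross terms sum to $a_{ij}(\gamma_i*r_j+r_i*\gamma_j)+o(1)$.

On the other hand, $\gamma_i=\operatorname{sgn}\cdot\,r_i$, so
$$\pi_{ij}^{a_{ij}}=r_i*r_j+a_{ij}(\gamma_i*r_j+r_i*\gamma_j)+a_{ij}^2\,\gamma_i*\gamma_j .$$
It follows that
$$\big\|r_i*r_j+z_i*z_j-\pi_{ij}^{a_{ij}}\big\|_1\le(4n^2+2)\kappa^2+o(1),$$
uniformly over the matrices $(a_{ij})$. Fix $\lambda$, independently of this matrix, so that the left side is less than $\zeta^2/n^2$. This fixes $r_1,\dots,r_n$.

Approximate each $r_i$ in $L^1$ by a compactly supported even probability density $\tilde f_i$. Approximate each $z_i$ by a compactly supported function $\tilde z_i$ of integral zero. We can do this while keeping
$$\big\|\tilde\nu_{ij}-\pi_{ij}^{a_{ij}}\big\|_1<\zeta^2/n^2,\qquad\text{where }\tilde\nu_{ij}=\tilde f_i*\tilde f_j+\tilde z_i*\tilde z_j.\tag{14}$$

*Restoring positivity.* By (14), the negative part of each $\tilde\nu_{ij}$ has mass less than $\zeta^2/n^2$. These negative parts and their reflections have total mass less than $2\zeta^2$. Hence there is a compactly supported even probability density $\beta$ with $\tilde\nu_{ij}\ge-2\zeta^2\beta$ for all $i,j$. With $\delta_0$ the unit atom at the origin, define
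$$f_i^+=(1-2\zeta)\tilde f_i+\zeta\delta_0+\zeta\beta,\qquad z_i^+=(1-2\zeta)\tilde z_i .$$
Then
$$f_i^+*f_j^++z_i^+*z_j^+=(1-2\zeta)^2\tilde\nu_{ij}+S_{ij},$$
where $S_{ij}$ is a positive measure of mass at most $4\zeta$. The two products of $\zeta\delta_0$ with $\zeta\beta$ show that $S_{ij}\ge2\zeta^2\beta$. The sum is therefore nonnegative. Its distance from $\pi_{ij}^{a_{ij}}$ in total variation norm is at most $\zeta^2/n^2+8\zeta\le9\zeta$.

*Smoothing.* Finally, take $f_i=f_i^+*D_t\phi$ and redefine $z_i=z_i^+*D_t\phi$. These functions lie in $C_c^\infty$, each $f_i$ is an even probability density, and each $z_i$ has integral zero. The measure above is convolved with $D_t(\phi*\phi)$, which preserves nonnegativity. By (1), for small $t$ its distance from $\pi_{ij}^{a_{ij}}$ is at most $10\zeta=\eta$. ∎

## Appendix B. Proof of Proposition 4.2

For $\operatorname{Re}s=1$, let $\mathbf W^{(s)}$ be the entrywise power of $\mathbf W$, with $0^s=0$. Off the diagonal its expectation is $\mathbf M(s)$, and the entries of both matrices have modulus at most $2$. Applying (3) to the real and imaginary parts gives
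$$\mathbb E\|\mathbf W^{(s)}-\mathbf M(s)\|_2\le C\sqrt N.\tag{15}$$

Let $\hat{\mathbf M}(s)$ be the rank-$d$ truncated singular value decomposition of $\mathbf W^{(s)}$, with ties broken measurably. By Lemma 2.3, the difference $\hat{\mathbf M}(s)-\mathbf M(s)$ has rank at most $2d$ and spectral norm at most $2\|\mathbf W^{(s)}-\mathbf M(s)\|_2$. Since $\mathbf H=\int g(\tau)\mathbf M(1+\mathrm i\tau)\,d\tau$ is real, the pilot
$$\tilde{\mathbf H}=\operatorname{Re}\int g(\tau)\hat{\mathbf M}(1+\mathrm i\tau)\,d\tau$$
satisfies
$$\mathbb E\|\tilde{\mathbf H}-\mathbf H\|_*\le Cd\sqrt N\,\|g\|_1.\tag{16}$$

Let $h(\mathbf W)$ be the entrywise transform, and put $\mathbf E=h(\mathbf W)-\mathbf H$. Its off-diagonal entries are centered, bounded by one, and of variance at most $V$. Its diagonal part has spectral norm at most one. Since $NV\ge\sqrt N$, inequality (3) shows that $\Omega=\{\|\mathbf E\|_2\le\theta\}$ has probability at least $1-N^{-2}$ for $\theta=C\sqrt{NV}$ with $C$ large.

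Define $\hat{\mathbf H}=\tilde{\mathbf H}+\hat{\mathbf D}$, where
$$\hat{\mathbf D}=\arg\min_{\mathbf D}\Big\{\tfrac12\|h(\mathbf W)-\tilde{\mathbf H}-\mathbf D\|_F^2+\theta\|\mathbf D\|_*\Big\}.$$
Thus $\hat{\mathbf D}$ soft-thresholds the singular values of the pilot's residual. As in [14], compare the objective at $\hat{\mathbf D}$ with its value at $\mathbf D_0=\mathbf H-\tilde{\mathbf H}$. On $\Omega$ this gives
$$\tfrac12\|\hat{\mathbf D}-\mathbf D_0\|_F^2\le\langle\mathbf E,\hat{\mathbf D}-\mathbf D_0\rangle+\theta\|\mathbf D_0\|_*-\theta\|\hat{\mathbf D}\|_*\le2\theta\|\mathbf D_0\|_* .$$
This inequality is deterministic, so the pilot need not be independent of $\mathbf E$. Since $\hat{\mathbf H}-\mathbf H=\hat{\mathbf D}-\mathbf D_0$, taking expectations and using (16) proves the proposition. ∎

**Remark B.1.** We use (15) rather than the polylogarithmic spectral-norm bound stated in [1, Appendix A]. That bound cannot hold when the entry variances are bounded below, because the spectral norm is at least the Euclidean norm of a row. None of our proofs depends on the asymptotic results of [1].

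## References

[1] B. Marenco, P. Bermolen, M. Fiori, F. Larroca and G. Mateos. Weighted random dot product graphs. *Electronic Journal of Statistics* 20(1):2456–2499, 2026. arXiv:2505.03649.

[2] A. Athreya et al. Statistical inference on random dot product graphs: a survey. *Journal of Machine Learning Research* 18, 2018.

[3] D. R. DeFord and D. N. Rockmore. A random dot product model for weighted networks. arXiv:1611.02530, 2016.

[4] I. Gallagher, A. Jones, A. Bertiger, C. E. Priebe and P. Rubin-Delanchy. Spectral embedding of weighted graphs. *Journal of the American Statistical Association* 119, 2024.

[5] A. C. Thomas and J. K. Blitzstein. Valued ties tell fewer lies: why not to dichotomize network edges with thresholds. arXiv:1101.0788, 2011.

[6] C. Seshadhri, A. Sharma, A. Stolman and A. Goel. The impossibility of low-rank representations for triangle-rich complex networks. *Proceedings of the National Academy of Sciences* 117, 2020.

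[7] S. Chanpuriya, C. Musco, K. Sotiropoulos and C. E. Tsourakakis. Node embeddings and exact low-rank representations of complex networks. *NeurIPS*, 2020.

[8] N. Alon, P. Frankl and V. Rödl. Geometrical realization of set systems and probabilistic communication complexity. *FOCS*, 1985.

[9] J. Wang and R. K. W. Wong. Low-rank distributional matrix completion. arXiv:2606.04176, 2026.

[10] J. Feitelberg, K. Choi, A. Agarwal and R. Dwivedi. Distributional matrix completion via nearest neighbors in the Wasserstein space. arXiv:2410.13112, 2024.

[11] A. N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Doklady Akademii Nauk SSSR* 114:953–956, 1957.

[12] J. B. Garnett. *Bounded Analytic Functions*. Revised first edition, Springer, 2007.

[13] A. S. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Annals of Probability* 44(4):2479–2506, 2016.

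[14] V. Koltchinskii, K. Lounici and A. B. Tsybakov. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Annals of Statistics* 39(5):2302–2329, 2011.

[15] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
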